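# Optimal Portfolio Using Graphical Lasso on a Random Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Common factors make the precision matrix of asset returns dense, so graphical models are usually fitted after the factors have been estimated and removed. We show that this step can be dropped. Draw a random graph of average degree $d$ on the $p$ assets, independently of the data, and run the Graphical Lasso on raw returns with no penalty on the edges of that graph. We prove that the likelihood then reconstructs the factors by itself. For diffuse loadings of arbitrary strengths, and without an eigengap, it soft-thresholds the factor eigenvalues at $p/d$. When these eigenvalues diverge, $p/d$ is the sharp threshold for consistency in the spectral norm. The estimator solves one convex program and never uses the number of factors. It is consistent under the sparsity condition of the Factor Graphical Lasso, and it attains the optimal out-of-sample variance and Sharpe Ratio with many more assets than observations. With the same penalty level and no random graph, the Graphical Lasso can be inconsistent already for one factor.

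## 1 Introduction

Mean-variance portfolio weights depend on the *precision matrix* of returns, the inverse of their covariance matrix. When the number of assets $p$ exceeds the sample size $T$, estimating this matrix requires structure. Two kinds of structure dominate the literature.

Graphical models assume that the precision matrix is sparse. They are estimated by penalized likelihood or by nodewise regression (Friedman et al., 2008; Rothman et al., 2008), and were applied to portfolios by Goto and Xu (2015) and Callot et al. (2021). Factor models split the covariance matrix into a low-rank part and an idiosyncratic part (Fan et al., 2013; Wang and Fan, 2017).

The two structures appear to conflict, because a common factor makes every pair of assets partially correlated (Koike, 2019). The accepted remedy is to model the low-rank part explicitly. Brownlees et al. (2018), Koike (2019) and Caner et al. (2023) fit a graph to factor residuals. Chandrasekaran et al. (2012) add a low-rank parameter with its own penalty. The Factor Graphical Lasso (FGL) of Lee and Seregina (2020) estimates the number of factors, removes principal components, fits a graph to the residuals and recombines the pieces. Its theory requires pervasive factors, and its behavior under weaker factors was studied by simulation.

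This leaves open the question behind FGL: *can a graphical model fitted directly to returns learn their factor structure and deliver the optimal portfolio?* We show that it can. It suffices to remove the penalty from the edges of a sparse random graph. We call the resulting estimator the *Random Graphical Lasso (RGL)*.

The paper makes four contributions.

1. We determine the Gaussian maximum likelihood fit of a factor model on a random graph. With average degree $d$ as small as a multiple of $\log p$, the fit recovers every covariance, on or off the graph, with error of order $1/d$. The bound does not depend on the factor strengths.
2. We obtain the spectral-norm error of RGL to first order. It equals $(1-d\beta_K/p)_+$, where $\beta_K\to\infty$ is the smallest factor eigenvalue. For $p\asymp T$ this gives consistency down to $\beta_K$ of order $\sqrt{p\log p}$, whereas the theory of FGL requires order $p$.
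3. We prove consistency of portfolio weights and risk estimates, and also optimality of the out-of-sample variance and Sharpe Ratio.
4. We show that the ordinary Graphical Lasso can fail in the same setting, because of the penalty it charges on the edges that carry the factors.

Three other lines of work are close to ours. Spectral sparsification replaces a dense Laplacian by a sparse one (Batson et al., 2012), and Echave-Sustaeta Rodríguez et al. (2026) apply it to estimated precision matrices with nonnegative partial correlations. There the dense matrix is given, whereas our graph is drawn before any data are seen. Heinävaara et al. (2016) document failures of $\ell_1$ edge selection in models with latent-variable-like structure. Matrix completion recovers a low-rank matrix from random entries by penalizing the nuclear norm (Candès and Recht, 2009). Our estimator has no such penalty, but our proof borrows the factored parametrization and the leave-one-out technique of Chen et al. (2020). We are not aware of an earlier result showing that the graphical likelihood performs this recovery.

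Section 2 recalls the portfolio problems. Section 3 defines RGL. Section 4 states the results, and Section 5 concludes. Proofs are in the Supplemental Appendix.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The largest absolute entry, the largest Euclidean row norm and the largest absolute row sum are $\|\cdot\|_{\max}$, $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_\infty$. The $k$-th largest eigenvalue is $\Lambda_k(\cdot)$, the entrywise product is $\circ$, and $\iota$ is the vector of ones. Scalar functions, such as $x_+=\max(x,0)$ and $\min(x,1)$, act on symmetric matrices through their eigenvalues.

The letter $c$ denotes absolute constants. The assumptions involve one parameter $\kappa\ge2$. Both $a\lesssim b$ and $a=O(b)$ mean $|a|\le\kappa^c b$.

## 2 Optimal Portfolio Allocation

Let the excess returns $r_t\in\mathbb R^p$ have mean $m$, covariance matrix $\Sigma$ and precision matrix $\Theta=\Sigma^{-1}$. We consider the three portfolios studied by Lee and Seregina (2020). Each has the form
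$$w=\Theta Ga. \tag{2.1}$$

- The global minimum-variance (GMV) portfolio has $G=\iota$ and $a=(G'\Theta G)^{-1}$.
- The weight-constrained (MWC) portfolio with target return $\mu$ has $G=(\iota,m)$ and $a=(G'\Theta G)^{-1}(1,\mu)'$.
- The risk-constrained (MRC) portfolio with target risk $\sigma>0$ has $G=m$ and $a=\sigma(G'\Theta G)^{-1/2}$. It maximizes the Sharpe Ratio $\mathrm{SR}(w)=m'w/\sqrt{w'\Sigma w}$.

The estimated portfolio $\widehat w=\widehat\Theta\widehat G\widehat a$ replaces $\Theta$ by an estimator and $m$ by the sample mean.

## 3 Random Graphical Lasso

Returns follow the model
$$r_t=m+Bf_t+\varepsilon_t,\qquad \Sigma=BB'+\Sigma_\varepsilon,\qquad t=1,\dots,T.$$
The $K$ factors are unobserved, and $\Theta_\varepsilon=\Sigma_\varepsilon^{-1}$ is sparse. Let $S$ be the centered sample covariance matrix of the returns.

**Procedure 1 (RGL).**

1. Independently of the data, join each pair of assets with probability $q=d/p$, independently across pairs. Let $A$ be the adjacency matrix, with $A_{ii}=1$.
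2. Compute
$$\widehat\Theta=\arg\min_{P\succ0}\ \operatorname{tr}(SP)-\log\det P+\lambda\sum_{i,j:\,A_{ij}=0}\sqrt{S_{ii}S_{jj}}\,|P_{ij}|. \tag{3.1}$$
3. Set $\widehat\Sigma=\widehat\Theta^{-1}$ and form $\widehat w$.

Problem (3.1) is a weighted Graphical Lasso with entry-specific penalties, so the algorithm of Friedman et al. (2008) applies. The ordinary weighted Graphical Lasso corresponds to $A=I$.

An informal calculation suggests why the random graph helps. Take $S=\Sigma=BB'+I$ and $\lambda=\infty$, and write $\widehat\Theta=I-M$. The likelihood equations are
$$M=A\circ\big(BB'-h(M)\big),\qquad h(x)=\frac{x^2}{1-x}.$$
If every entry of $A$ were replaced by $q$, the solution would be $M=g(qBB')$. Here $g:\mathbb R\to(-\infty,1)$ is the inverse of the increasing function $x+qh(x)$. For $x\ge0$ we have $0\le g(x)\le\min(x,1)$ and
$$(x-g(x))(1-g(x))=q\,g(x)^2\le q,\qquad\text{so}\qquad |g(x)-\min(x,1)|\le\sqrt q. \tag{3.2}$$
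Each eigenvalue of $BB'$ above $p/d$ should therefore produce an eigenvalue of $\widehat\Theta$ close to zero, as a factor does in $\Theta$.

The averaged equation is that of the ridge-penalized likelihood (Witten and Tibshirani, 2009), with shrinkage toward $I$. A similar link between random subsets and ridge penalties is known in regression (LeJeune et al., 2020), and the saturation of $g$ resembles condensation in the spherical model (Berlin and Kac, 1952). The main work of this paper is to justify the calculation for a single draw of $A$, although $M$ lies next to the pole of $h$.

## 4 Asymptotic Properties

### 4.1 Assumptions

The estimator is equivariant under rescaling of the assets. We therefore use units in which $\Theta_\varepsilon$ has unit diagonal. These units need not be known. They also rescale the budget vector, and Theorem 3 allows any deterministic vector in place of $\iota$.

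Write $BB'=\sum_{k=1}^K\beta_ku_ku_k'$, where $\beta_1\ge\dots\ge\beta_K>0$ and $U=(u_1,\dots,u_K)$ has orthonormal columns. Let $s$ be the number of nonzero entries of $\Theta_\varepsilon$ above the diagonal, and put
$$\omega=\max\big\{\sqrt{\log p/T},\,1/\sqrt p\big\}.$$

**(A.1)** (Diffuse loadings) $\|U\|_{2,\infty}^2\le\kappa/p$.

**(A.2)** (Bounded risks) $\kappa^{-1}I\preceq\Sigma_\varepsilon\preceq\kappa I$ and $\beta_1\le\kappa p$.

**(A.3)** (Sampling) The vectors $(f_t',\varepsilon_t')'$ are i.i.d. with mean zero, covariance $\operatorname{diag}(I_K,\Sigma_\varepsilon)$ and sub-Gaussian norm at most $\kappa$.

Assumption (A.1) holds for pervasive factors with bounded loadings. It also covers factors that are weak because their loadings are small, but excludes factors concentrated on a few assets. It implies $K\le\kappa$. All bounds are nonasymptotic and polynomial in $\kappa$, so $K$ may grow. No lower bound on the $\beta_k$ and no separation between them is imposed.

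Below, $c_0$ is a sufficiently large absolute constant. The exponents hidden in $\lesssim$ do not depend on it.

### 4.2 Recovery of the Factors from a Random Graph

We begin with the population problem. The maximum likelihood fit of $\Sigma$ on the graph is the unique $W\succ0$ that agrees with $\Sigma$ where $A_{ij}=1$ and whose inverse vanishes where $A_{ij}=0$. Equivalently, it is the completion of those entries with the largest determinant (Dempster, 1972; Grone et al., 1984).

**Theorem 1.** *Let $\Sigma=BB'+I$ satisfy (A.1), and let $\kappa^{c_0}\log p\le d\le\sqrt p$. With probability at least $1-c/p$,*
$$\|W-\Sigma\|_{\max}\lesssim\frac1d,\qquad \Big\|W-\sum_k\Big(\beta_k-\frac pd\Big)_+u_ku_k'\Big\|\lesssim\frac{p}{d^{3/2}},$$
$$\Big\|W^{-1}-I+\sum_k\min\Big(\frac{d\beta_k}{p},1\Big)u_ku_k'\Big\|\lesssim\frac1{\sqrt d}.$$

Thus the fitted graphical model carries out principal component analysis with soft thresholding at $p/d$. The error in the second bound is smaller than the threshold by a factor of order $\sqrt d$. The bounds are uniform in $\beta_1,\dots,\beta_K$, including values at the threshold. By comparison, the guarantees of Chen et al. (2020) for nuclear-norm completion depend on the condition number $\beta_1/\beta_K$.

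### 4.3 Convergence in Estimation of the Precision Matrix

We now add sampling error and an unknown idiosyncratic graph.

**Theorem 2.** *Suppose (A.1)–(A.3) hold and*
$$\kappa^{c_0}\log p\le d\le1/\omega,\qquad \lambda\ge\kappa^{c_0}/d,\qquad \lambda s\le\kappa^{-c_0}.$$
*Put $\epsilon=d^{-1/2}+\sqrt{\lambda s}$. With probability at least $1-c/p$, problem (3.1) has a unique solution, and:*

*(a) $\big\|\widehat\Theta-\Theta_\varepsilon+\sum_k\min(d\beta_k/p,1)\,u_ku_k'\big\|\lesssim\epsilon$;*

*(b) $|\Lambda_k(\widehat\Sigma)-(\beta_k-p/d)_+|\lesssim\epsilon(\beta_k+p/d)$ for $k\le K$, and $\Lambda_{K+1}(\widehat\Sigma)\lesssim1$;*

*(c) $\sum_{A_{ij}=0}|\widehat\Theta_{ij}|\lesssim s$.*

Part (c) shows that the factors are carried by the random graph. For $s=0$ the estimator has no other edges.

**Corollary 1.** *On the same event,*
$$\|\widehat\Theta-\Theta\|=\Big(1-\frac{d\beta_K}{p}\Big)_++O\Big(\epsilon+\frac1{\beta_K}\Big).$$
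*In particular, if $\kappa$ is fixed, $\epsilon\to0$ and $\beta_K\to\infty$, then RGL is consistent in the spectral norm if and only if $\liminf d\beta_K/p\ge1$.*

To compare with FGL, fix $\kappa$, suppose $\log^3p=o(T)$, and take $d=1/\omega$ and $\lambda=\kappa^{c_0}\omega$. If $\beta_K\ge p\omega$, the error is $O(\sqrt{(1+s)\omega})$. Consistency then needs $s\omega\to0$, which Lee and Seregina (2020) also require. Their rate for pervasive factors is essentially $s\omega$, which is faster. For $s=0$, however, the slower rate is unavoidable for an estimator this sparse.

**Remark 1.** In the setting of Theorem 1, let $\beta_1\ge1$. Every symmetric $P$ with at most $3pd$ nonzero entries satisfies $e:=\|P-\Theta\|\ge1/(16\kappa\sqrt d)$. Indeed, if $e\le1/4$, the Cauchy–Schwarz inequality gives
$$\tfrac14\le u_1'(I-P)u_1\le\frac\kappa p\sqrt{4pd}\,\|I-P\|_F\le2\kappa\sqrt q\,(\sqrt K+e\sqrt p)\le\tfrac18+2\kappa e\sqrt d.$$

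The next result shows what happens without the random graph.

**Proposition 1.** *Let returns be i.i.d. Gaussian with $\Sigma=bb'+I$, where half of the $b_i$ equal 1 and half equal 2, and let $\omega\to0$. There are absolute constants $c_1,c_2>0$ such that, with probability tending to one, the solution of (3.1) with $A=I$ satisfies $\|\widehat\Theta-\Theta\|\ge c_2$ for every $\lambda\ge c_1\omega$.*

In this example a rank-one distortion of $\Theta$ saves a penalty of order $\lambda p$ at a bounded cost in likelihood. RGL is consistent there for every $\lambda\ge\kappa^{c_0}\omega$, with $d=1/\omega$, provided $\log^3p=o(T)$.

### 4.4 Implications for Portfolio Weights and Risk Exposure

Spectral-norm consistency does not by itself control the out-of-sample variance $\widehat w'\Sigma\widehat w$, because $\|\Sigma\|$ may be of order $p$. The estimated portfolio must also hedge the factors accurately.

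**Theorem 3.** *Under the assumptions of Theorem 2, suppose $\beta_K\ge3p/d$. Consider a portfolio (2.1) with $\|G\|\le\kappa\sqrt p$ and $G'\Theta G\succeq(p/\kappa)I$. Put*
$$\eta^2=\frac p{d^2}\Big(\epsilon^2+\frac p{d\beta_K}\Big).$$
*With probability at least $1-c/p$,*
$$\frac{\|\widehat w-w\|}{\|w\|}\lesssim\epsilon,\qquad \Big|\frac{\widehat w'\widehat\Sigma\widehat w}{w'\Sigma w}-1\Big|\lesssim\epsilon,\qquad \frac{(\widehat w-w)'\Sigma(\widehat w-w)}{w'\Sigma w}\lesssim\eta^2.$$
*For the GMV and MRC portfolios, respectively,*
$$\frac{\widehat w'\Sigma\widehat w}{w'\Sigma w}=1+O(\eta^2),\qquad \frac{\mathrm{SR}(\widehat w)}{\mathrm{SR}(w)}=1-O(\eta^2).$$

The condition on $G'\Theta G$ keeps the span of $G$ away from the span of the loadings. Lower bounds of this kind are also used in the analysis of FGL. For GMV we have $\|w\|\lesssim p^{-1/2}$, so the weights are consistent in the $\ell_1$ norm at rate $\epsilon$.

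With the tuning used after Corollary 1, $\eta^2$ is of order $p\omega^3(1+s+p/\beta_K)$. For pervasive factors and bounded $s$, RGL is therefore optimal out of sample whenever $p\to\infty$ and $p=o((T/\log p)^{3/2})$. For $p\asymp T$, it is optimal whenever $\beta_K\ge p^{1/2+\delta}$ and $s\le p^{1/2-\delta}$ for some $\delta>0$.

## 5 Conclusion

A sparse graphical model can learn a factor structure directly from returns. On a random graph of average degree $d$, the Gaussian likelihood recovers the diffuse factors whose eigenvalues exceed $p/d$. Leaving that graph unpenalized gives a one-step Graphical Lasso with consistent precision matrix, weights and risk estimates, and with asymptotically optimal portfolios.

The results assume independent sub-Gaussian observations and, as for FGL, restrict the total number of idiosyncratic edges. We have not treated serial dependence or idiosyncratic graphs with order $p$ edges, and we have not evaluated RGL numerically.

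# Supplemental Appendix: Proofs of the Theorems

Put $\mathring A=A-q\iota\iota'$ and $\rho=(\log p/d)^{1/4}$, so that $\sqrt q\le d^{-1/2}\le\rho^2$. For $c_0$ large, any quantity that is $\lesssim$ a fixed positive power of $\rho$ or of $\lambda s$ is below any prescribed fixed power of $1/\kappa$. We use this without further comment. After rotating the factors we may assume $B=U\operatorname{diag}(\beta_k)^{1/2}$.

We use four standard facts.

**(F1)** $\|X\circ(PQ')\|\le\|X\|\,\|P\|_{2,\infty}\|Q\|_{2,\infty}$ (Horn and Johnson, 1991, Section 5.5).

**(F2)** If $\varphi$ is $a$-Lipschitz on an interval containing the spectra of the symmetric matrices $X$ and $Y$, then $\|\varphi(X)-\varphi(Y)\|_F\le a\|X-Y\|_F$.

**(F3)** If $a_1,\dots,a_p\in[-1,1]$ are jointly independent of row $i$ of $A$, then $|\sum_j\mathring A_{ij}a_j|\le cd\rho^2$ with probability at least $1-2p^{-7}$. This is Bernstein's inequality.

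**(F4)** Let $X$ be a symmetric $p\times p$ matrix with independent centered entries bounded by $b$, whose variances sum to at most $v$ in each row. Then $\|X\|\le c(\sqrt v+b\sqrt{\log p})$ with probability at least $1-p^{-3}$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).

## S.1 Lemmas for Theorem 1

To cover sampling error later, we include a deterministic symmetric matrix $Z$ with
$$\|Z\|_{\max}\le\kappa/d,\qquad q\|Z\|\le\kappa/\sqrt d,\qquad q\|ZU\|_{2,\infty}\le\kappa/\sqrt{pd}. \tag{S.1}$$
In this subsection (A.1) holds and $\kappa^{c_0}\log p\le d\le\sqrt p$. Row $j$ of a matrix $Y$, written as a column vector, is $Y_j$.

**Lemma 1.** *With probability at least $1-cp^{-3}$ the graph has the following properties, in which case we call it good.*

*(a) Each row of $A$ has at most $3d$ ones, and two distinct rows have at most $cd^{1/4}$ ones in common.*

*(b) $\|\mathring A\|\lesssim\sqrt d$ and $\|A\circ Z\|\lesssim d^{-1/2}$.*

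*(c) $\max_i\|\sum_j\mathring A_{ij}U_jU_j'\|\lesssim q\rho^2$ and $\|(A\circ Z)U\|_{2,\infty}\lesssim\rho^2/\sqrt p$.*

*Proof.* The degree bound follows from (F3). Two vertices have $k$ or more common neighbors with probability at most $(d^2/p)^k/k!$. This is at most $p^{-5}$ for $k=10$ if $d\le p^{1/4}$, and for $k=\lceil cd^{1/4}\rceil$ otherwise. For (b) and (c), write $A\circ Z=\mathring A\circ Z+qZ$. Bound the terms involving $qZ$ by (S.1). For the other terms, apply (F4) to the off-diagonal parts in (b), and apply (F3) entrywise in (c). ∎

**Lemma 2.** *Let $\Gamma=qBB'$. With probability at least $1-c/p$ there is a symmetric $M$ with $M=A\circ M$ such that $\Theta_0=I-M\succ0$ and $W_0=\Theta_0^{-1}$ satisfy:*

*(a) $\|M\|_{\max}\lesssim1/d$ and $\|M-\min(\Gamma,1)\|\lesssim d^{-1/2}$;*

*(b) $W_0-I-BB'-Z$ vanishes where $A_{ij}=1$, and all its entries are $O(1/d)$;*

*(c) $\|W_0-(BB'-q^{-1}I)_+\|\lesssim pd^{-3/2}$ and $\Lambda_{K+1}(W_0)\le3$;*

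*(d) if $q\beta_K\ge2$, then $\|B'\Theta_0^{1/2}\|\lesssim1+\zeta$ and $\|B'\Theta_0\|\lesssim\sqrt q+\zeta$, where $\zeta^2=p^2/(d^3\beta_K)$.*

*Proof.* We construct $M$ as $L+N$ with $NL=0$. The matrix $L$ has low rank and contains all eigenvalues near the pole of $h$.

**Step 1: parametrization.** Put $\gamma_k=q\beta_k$. The interval $[1/4,1/2]$ contains an open subinterval of length $1/(4K+4)$ free of the $\gamma_k$. Let $\gamma_1,\dots,\gamma_r$ be those above it, and set
$$U_*=(u_1,\dots,u_r),\qquad D=\operatorname{diag}(\gamma_1,\dots,\gamma_r),\qquad \Gamma_-=\Gamma-U_*DU_*'.$$
Then $\|D^{-1}\|\le4$ and $\|\Gamma_-\|\le1/2$. If $r=0$, the matrices with $r$ columns below are empty.

Let $\mathcal D$ be the compact convex set of pairs $(F,R)$, with $F\in\mathbb R^{p\times r}$ and $R$ symmetric, such that
$$\|F\|_{2,\infty}\le\rho/\sqrt p,\qquad |R_{ij}|\le d^{-3/2}\ \ (i\ne j),\qquad |R_{ii}|\le d^{-3/4}.$$
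On $\mathcal D$ define
$$C=U_*+FD^{-1},\qquad X=CDC'-U_*DU_*'=FC'+U_*F',\qquad L=g(CDC'),$$
$$V=BB'-h(L),\qquad M=A\circ(V+Z-R),\qquad N=M-L.$$
Since $L+qh(L)=CDC'$, we have
$$qV=\Gamma_--X+L,\qquad N=E+\Gamma_--X,\qquad E:=M-qV=\mathring A\circ V+A\circ(Z-R). \tag{S.2}$$
Our goal is to solve $NC=0$ and $R=h(N)$. Using $\Gamma_-U_*=0$, we expand
$$NC=EC-\Psi-\mathcal T(F)+U_*(U_*'F-F'U_*), \tag{S.3}$$
where
$$\mathcal T(F)=F+U_*U_*'F-\Gamma_-FD^{-1},\qquad \Psi=F(C'C-I)+U_*F'FD^{-1}.$$

The map $\mathcal T$ multiplies column $k$ by $I+U_*U_*'-\Gamma_-/\gamma_k$. By the choice of $r$, this matrix has eigenvalues at least $1/(2K+2)$. Its inverse has the form $I+UPU'$ with $\|P\|\le2K+2$. By (A.1), $\mathcal T^{-1}$ has norm $O(1)$ for both $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$.

Let $\Pi$ project each row onto the ball of radius $\rho/\sqrt p$, and define
$$\Phi_A(F,R)=\big(\Pi\,\mathcal T^{-1}(EC-\Psi),\ h(N)\big).$$

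**Step 2: for a good graph, $\Phi_A$ maps $\mathcal D$ into itself.** We have $\|F\|\le\rho$ and $\|C'C-I\|\lesssim\rho$. Since $g(0)=0$ and $\|L\|\le1$, we can write $L=C\ell C'$, where
$$\ell=(C'C)^{-1}C'LC(C'C)^{-1},\qquad\|\ell\|\le2.$$
Put $Y=(U,F)$, so $\|Y\|_{2,\infty}\lesssim p^{-1/2}$. By (S.2),
$$C=Y\Omega_0,\qquad qV=Y\Omega Y',\qquad \Omega=\Omega_1+\Omega_0\ell\Omega_0',$$
where $\Omega_0$ and $\Omega_1$ have norm $O(1)$ and do not depend on $(F,R)$. These bounds involve $D$ only through $D^{-1}$, so they are uniform in the factor strengths.

It follows that $\|V\|_{\max}\lesssim1/d$ and $\|L\|_{\max}\lesssim1/p$. By (F1), Lemma 1(b) and the bound $\|A\circ R\|\le\|A\circ R\|_\infty\le4d^{-1/2}$,
$$\|E\|\lesssim d^{-1/2},\qquad \|N-\Gamma_-\|\lesssim\rho,\qquad \|N\|\le2/3. \tag{S.4}$$

Also $|N_{ij}|\lesssim A_{ij}/d+1/p$ for $i\ne j$ and $|N_{ii}|\lesssim d^{-3/4}$, so $\|N\|_\infty\lesssim1$. Lemma 1(a) and $p\ge d^2$ give
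$$(N^2)_{ii}\lesssim1/d,\qquad |(N^2)_{ij}|\lesssim d^{-3/4}d^{-1}+d^{1/4}d^{-2}+1/p\lesssim d^{-7/4}\quad(i\ne j).$$
Hence, for all $i$ and $j$,
$$|(N^3)_{ij}|\le|N_{ij}|(N^2)_{jj}+\|N\|_\infty\max_{k\ne j}|(N^2)_{kj}|\lesssim d^{-7/4}.$$
The squared row norms of $N^2$ are $(N^4)_{ii}\le\|N\|_\infty\|N^3\|_{\max}\lesssim d^{-7/4}$. Since $h(N)=N^2+N^3+N^2(I-N)^{-1}N^2$, we obtain
$$|h(N)_{ii}|\lesssim1/d,\qquad |h(N)_{ij}|\lesssim d^{-7/4}\quad(i\ne j). \tag{S.5}$$
These bounds are within the limits defining $\mathcal D$.

**Step 3: for a good graph, $\Phi_A$ is a contraction.** The set $\mathcal D$ is convex and $\Pi$ is nonexpansive in $\|\cdot\|_F$. It therefore suffices to bound differentials, denoted by $\delta$, of the map without $\Pi$. Put $x=q^{-1/2}\|\delta F\|_F$ and $y=\|\delta R\|_F$.

Since $0<g'\le1/(1-q)\le2$, fact (F2) gives $\|\delta L\|_F\le2\|\delta X\|_F\lesssim\|\delta F\|_F$. Hence $\|\delta\Omega\|_F\lesssim\|\delta F\|_F$. Directly from its definition, $\|\delta\Psi\|_F\lesssim\rho\|\delta F\|_F$. The degree bound gives, for any conformable $P$,
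$$\|(A\circ P)Y\|_F\lesssim\sqrt q\,\|P\|_F,\qquad \|A\circ(PY')\|_F\lesssim\sqrt q\,\|P\|_F. \tag{S.6}$$

Row $i$ of $(\mathring A\circ V)C$ is
$$Y_i'\Omega H_i\Omega_0,\qquad H_i=q^{-1}\sum_j\mathring A_{ij}Y_jY_j'. \tag{S.7}$$
Lemma 1(c) and $\sum_j|\mathring A_{ij}|\le4d$ give $\|H_i\|\lesssim\rho$. Varying $Y_i$ or $\Omega$ in (S.7) therefore contributes $O(\rho\|\delta F\|_F)$ in Frobenius norm. Varying $H_i$ contributes at most a multiple $O(1)$ of
$$p^{-1/2}\Big(\sum_i\|\delta H_i\|_F^2\Big)^{1/2}\le\frac{\|\mathring A\|}{q\sqrt p}\Big(\sum_j\|\delta(Y_jY_j')\|_F^2\Big)^{1/2}\lesssim d^{-1/2}\|\delta F\|_F.$$
By (S.6), the differential of $(A\circ(Z-R))C$ has norm $O(d^{-1/2}\|\delta F\|_F+\sqrt q\,y)$. Together,
$$q^{-1/2}\|\delta\,\mathcal T^{-1}(EC-\Psi)\|_F\lesssim\rho x+y. \tag{S.8}$$

Next, (S.6) gives $\|\delta M\|_F+\|\delta N\|_F\lesssim x+y$. We have
$$\delta h(N)=(I-N)^{-1}\delta N(I-N)^{-1}-\delta N,\qquad (I-N)^{-1}=I+(I-N)^{-1}N.$$
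Using (S.4), (S.6) and $\delta M=A\circ\delta M$, we get
$$\|\delta h(N)\|_F\lesssim\|N\delta N\|_F\lesssim\rho\|\delta N\|_F+\|U'\delta M\|_F+\|\delta L\|_F\lesssim\rho(x+y). \tag{S.9}$$
By (S.8) and (S.9), $\Phi_A$ has Lipschitz constant $O(\sqrt\rho)\le1/2$ in the norm
$$\|(F,R)\|_\star=\sqrt{\rho/q}\,\|F\|_F+\|R\|_F.$$

From now on $(F,R)$ is its unique fixed point. Since $\|F\|_F\lesssim\|EC\|_F+\|\Psi\|_F\lesssim d^{-1/2}+\rho\|F\|_F$, we have
$$\|F\|_F\lesssim d^{-1/2}. \tag{S.10}$$

**Step 4: the projection is inactive.** Obtain $A^{(i)}$ from $A$ by independently resampling all edges at vertex $i$. If $A^{(i)}$ is good, let $F^{(i)}$ be the first component of the fixed point of $\Phi_{A^{(i)}}$. Otherwise put $F^{(i)}=0$. Then $F^{(i)}$ is independent of row $i$ of $A$. With probability at least $1-cp^{-2}$, all $p+1$ graphs are good.

At any point of $\mathcal D$, replacing $A$ by $A^{(i)}$ leaves $C,V,L,\Psi$ unchanged. It changes $E$ and $N$ by the same matrix $\Delta$, which has at most $12d$ nonzero entries, each $O(1/d)$. Thus $\|\Delta C\|_F\lesssim p^{-1/2}$ and $\|\Delta\|_F\lesssim d^{-1/2}$.

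By (F2) for $h$ on $[-2/3,2/3]$, the two contractions differ by $O(d^{-1/2})$ in $\|\cdot\|_\star$, uniformly on $\mathcal D$. So do their fixed points, which gives
$$\|F-F^{(i)}\|_F\lesssim(\rho p)^{-1/2}.$$

For deterministic $a_j\in[-1,1]$, apply (F3) to $F^{(i)}$ and the Cauchy–Schwarz inequality to $F-F^{(i)}$. This yields
$$\Big\|\sum_j\mathring A_{ij}a_jF_j\Big\|\lesssim\frac{d\rho^3}{\sqrt p}+\sqrt{\frac d{\rho p}}\lesssim\frac{d\rho^{3/2}}{\sqrt p}. \tag{S.11}$$
With probability at least $1-c/p$, this holds for every $i$ with each of the choices $a_j=\sqrt{p/\kappa}\,U_{jk}$, $k\le K$, and $a_j=dZ_{ij}/\kappa$.

The first choices bound the off-diagonal blocks of $H_i$ by $O(\rho^{3/2})$. Its two diagonal blocks are $O(\rho^2)$, by Lemma 1(c) and the definition of $\mathcal D$. Hence the rows (S.7) have norm $O(\rho^{3/2}/\sqrt p)$. The last choice, together with (S.10), gives
$$\|((A\circ Z)F)_i\|\lesssim\rho^{3/2}/\sqrt p+q\|Z_i\|\,\|F\|\lesssim\rho^{3/2}/\sqrt p.$$
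The rows of $(A\circ Z)U_*$, $(A\circ R)C$ and $\Psi$ have norm $O(\rho^2/\sqrt p)$. Therefore
$$\|\mathcal T^{-1}(EC-\Psi)\|_{2,\infty}\lesssim\rho^{3/2}/\sqrt p.$$
This is below $\rho/\sqrt p$, so $\Pi$ is inactive and $\mathcal T(F)=EC-\Psi$.

**Step 5: conclusion.** By (S.3), $NC=U_*P$ with $P$ skew-symmetric. Since $C'NC$ is symmetric and $\|C'U_*-I\|\le1/2$,
$$0=\operatorname{tr}(P'C'NC)=\operatorname{tr}(P'C'U_*P)\ge\tfrac12\|P\|_F^2.$$
Hence $NC=0$ and $NL=LN=0$. It follows that $M=L+N\prec I$, and that at most $r$ eigenvalues of $M$ exceed $2/3$. Moreover $h(M)=h(L)+h(N)=BB'-V+R$, so
$$W_0=I+M+h(M)=I+BB'+Z+\big[M-(V+Z-R)\big]. \tag{S.12}$$

By (S.5), $\|V+Z-R\|_{\max}\lesssim1/d$. This proves (b) and the first bound in (a). By (S.10), $\|X\|_F\lesssim d^{-1/2}$. The second bound in (a) now follows from $M=L+\Gamma_-+E-X$, from $\|L-g(U_*DU_*')\|\le2\|X\|_F$, and from (3.2).

For (c), equation (S.12) and $qV=M-E$ give
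$$W_0-BB'+M/q=I+M+R+E/q,$$
which has norm $O(pd^{-3/2})$. Combine this with (a) and the identity $BB'-q^{-1}\min(\Gamma,1)=(BB'-q^{-1}I)_+$. The eigenvalue count above gives $\Lambda_{K+1}(W_0)\le3$.

For (d), we have $r=K$. Put $B_0=q^{-1/2}CD^{1/2}$. By (S.10),
$$\|B-B_0\|^2\le\|F\|^2/(q\gamma_K)\lesssim\zeta^2.$$
Each nonzero eigenvalue $z$ of $CDC'=qB_0B_0'$ is at least $3/2$. On the corresponding eigenvector, $\Theta_0$ acts as $1-g(z)$, which is at most $3q/z$ by (3.2). Thus $\|B_0'\Theta_0^{1/2}\|^2\le3$ and $\|B_0'\Theta_0\|^2\le6q$. Since $\|\Theta_0\|\le2$, part (d) follows. ∎

## S.2 Proof of Theorem 1

Apply Lemma 2 with $Z=0$. The matrix $W_0\succ0$ agrees with $\Sigma$ on the graph, and its inverse vanishes off the graph. Hence $W=W_0$, and the three bounds are parts (b), (c) and (a). ∎

## S.3 Lemmas for Theorem 2

Let $S_f$ and $S_\varepsilon$ be the centered sample covariance matrices of $f_t$ and $\varepsilon_t$. Let $\Xi$ be their $p\times K$ sample cross-covariance, and put $Z_0=S_\varepsilon-\Sigma_\varepsilon$.

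Products of sub-Gaussian variables are sub-exponential. By Bernstein's inequality and $d\le\sqrt{T/\log p}$, with probability at least $1-c/p$,
$$\|Z_0\|_{\max},\quad \|Z_0U\|_{2,\infty},\quad \|\Xi\|_{2,\infty},\quad \|S_f-I\|,\quad \|S-\Sigma\|_{\max}\ \lesssim\ 1/d. \tag{S.13}$$
With the same probability, $\|Z_0\|\lesssim1+p/T\lesssim p/d^2$, by the norm bound for matrices with independent sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1).

**Lemma 3.** *On this event $S=\widetilde B\widetilde B'+\Sigma_\varepsilon+Z$, where $(\widetilde B,Z)$ satisfies (A.1) and (S.1) with $\kappa^c$ in place of $\kappa$. The nonzero eigenvalues $\widetilde\beta_k$ of $\widetilde B\widetilde B'$ satisfy $|\widetilde\beta_k-\beta_k|\lesssim d^{-1/2}(\beta_k+p/d)$, and*
$$\|\min(q\widetilde B\widetilde B',1)-\min(qBB',1)\|\lesssim d^{-1/2}.$$
*If $\beta_K\ge p/d$, then $\widetilde B=(B+\Xi S_f^{-1})S_f^{1/2}$.*

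*Proof.* Split the factors into a block $a$ with $\beta_k\ge p/d$ and a block $b$ with $\beta_k<p/d$. Partition $B$, $\Xi$ and $S_f$ accordingly. Then $\|B_a\|_{2,\infty}\lesssim1$ and $\|B_b\|_{2,\infty}\lesssim d^{-1/2}$. Put
$$\widetilde B=\big((B_a+\Xi_aS_{aa}^{-1})S_{aa}^{1/2},\ B_b\big).$$
Expanding $S$ gives $Z=Z_0+Z_1$, where
$$Z_1=-\Xi_aS_{aa}^{-1}\Xi_a'+B_b(S_{bb}-I)B_b'+(B_aS_{ab}+\Xi_b)B_b'+B_b(B_aS_{ab}+\Xi_b)'.$$
By (S.13), $\|Z_1\|_{\max}\lesssim d^{-3/2}$. This alone implies (S.1) for $Z_1$, for any orthonormal basis.

The range of $\widetilde B$ is that of $U+\Upsilon$, where $\Upsilon=(\Xi_aS_{aa}^{-1}\operatorname{diag}(\beta_k)_{k\in a}^{-1/2},\,0)$. We have $\|\Upsilon\|_{2,\infty}\lesssim(pd)^{-1/2}$ and $\|\Upsilon\|\lesssim d^{-1/2}$. Any orthonormal basis of this range is therefore $\widetilde U=(U+\Upsilon)P$ with $\|P\|\le2$, which gives (A.1). Also
$$q\|Z_0\widetilde U\|_{2,\infty}\lesssim q\Big(\frac1d+\frac{\sqrt p}{d}\,d^{-1/2}\Big)\lesssim(pd)^{-1/2}.$$
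The other two bounds in (S.1) for $Z_0$ were noted above.

For every vector $z$, the norms $\sqrt q\|\widetilde B'z\|$ and $\sqrt q\|B'z\|$ differ by $O(d^{-1/2})(\sqrt q\|B'z\|+\|z\|)$. Hence the quadratic forms of $I+q\widetilde B\widetilde B'$ and $I+qBB'$ agree up to a factor $1+O(d^{-1/2})$. This proves the eigenvalue bound.

The inverses of these two matrices differ by a matrix of rank at most $2K$ and norm $O(d^{-1/2})$. On $x\ge0$, $\min(x,1)$ is a 4-Lipschitz function of $1/(1+x)$. Fact (F2) completes the proof. ∎

## S.4 Proof of Theorem 2

Condition on the data and apply Lemma 2 to $(\widetilde B,Z)$, obtaining $M$, $\Theta_0$ and $W_0$. We add the idiosyncratic edges to $\Theta_0$ and then use a basic inequality in the manner of Rothman et al. (2008).

Write $\Theta_\varepsilon=I+Q$ and $Q=JQ_JJ'$. Here the columns of $J$ are the coordinate vectors of the at most $2s$ assets that have an idiosyncratic edge. Set
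$$\Theta_1=\Theta_0+\Theta_0Q\Theta_0.$$
We have $\|(I+Q_J)^{-1}\|\le\kappa$ and $\|J'MJ\|_F\lesssim s/d$. The Woodbury identity therefore applies and gives
$$W_1:=\Theta_1^{-1}=W_0-JQ_J(I+Q_J-J'MJQ_J)^{-1}J'=W_0+\Sigma_\varepsilon-I+\Delta_1,$$
with $\|\Delta_1\|_F\lesssim s/d$. By Lemma 2(a), $W_0\succeq(1-O(d^{-1/2}))I$. Hence $W_1\succeq I/(2\kappa)$ and $0\prec\Theta_1\preceq2\kappa I$. By Lemma 2(b),
$$W_1-S=\Delta_0+\Delta_1,\qquad A\circ\Delta_0=0,\qquad\|\Delta_0\|_{\max}\lesssim1/d.$$

Let $\lambda\pi(P)$ be the penalty in (3.1). Its weights $\sqrt{S_{ii}S_{jj}}$ lie in $[1/2,\kappa^c]$. Since $\pi(\Theta_0)=0$ and $\|\Theta_0\|_\infty\lesssim1$,
$$\pi(\Theta_1)\lesssim\|\Theta_0\|_\infty^2\sum_{i,j}|Q_{ij}|\lesssim s.$$

Take any $P\succ0$ whose objective value is at most that of $\Theta_1$, and put $\Delta=P-\Theta_1$. Let $x_j>-1$ be the eigenvalues of $W_1^{1/2}\Delta W_1^{1/2}$, and let $x=(\sum_jx_j^2)^{1/2}$. Comparing objective values gives
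$$\sum_j\big(x_j-\log(1+x_j)\big)+\lambda\pi(P)\le\operatorname{tr}((\Delta_0+\Delta_1)\Delta)+\lambda\pi(\Theta_1).$$
The sum on the left is at least $x^2/(2+2x)$. The lower bound on $\lambda$ gives $|\operatorname{tr}(\Delta_0\Delta)|\le\frac\lambda2(\pi(P)+\pi(\Theta_1))$. Finally, $|\operatorname{tr}(\Delta_1\Delta)|\lesssim sx/d$. Therefore
$$\frac{x^2}{1+x}+\lambda\pi(P)\lesssim\lambda s(1+x).$$
Since $\lambda s\le\kappa^{-c_0}$, it follows that
$$x\lesssim\sqrt{\lambda s},\qquad x\le1/2,\qquad \pi(P)\lesssim s. \tag{S.14}$$
The sublevel set is thus a compact subset of the positive definite cone. A minimizer exists, is unique by strict convexity, and satisfies (S.14). This proves (c).

For (a), note that $\|\widehat\Theta-\Theta_1\|\le2\kappa x$ and
$$\Theta_1-(\Theta_\varepsilon-M)=MQM-MQ-QM.$$
The right side has norm $\lesssim\|MJ\|_F\lesssim\sqrt{s/d}$. Lemma 2(a) and Lemma 3 now give (a).

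For (b), inequality (S.14) gives $\Lambda_k(\widehat\Sigma)=(1+O(\epsilon))\Lambda_k(W_1)$ for every $k$. Also $\|W_1-W_0\|\lesssim1$. Apply Weyl's inequality, Lemma 2(c) and Lemma 3. ∎

## S.5 Proof of Corollary 1

By the Woodbury identity,
$$\Theta_\varepsilon-\Theta=\Theta_\varepsilon U\big(\operatorname{diag}(\beta_k)^{-1}+U'\Theta_\varepsilon U\big)^{-1}U'\Theta_\varepsilon.$$
Since $\|QU\|\lesssim\sqrt{s/p}\le\epsilon$, this matrix is within $O(\epsilon+1/\beta_K)$ of $UU'$. By Theorem 2(a), $\widehat\Theta-\Theta$ is within the same order of $\sum_k(1-d\beta_k/p)_+u_ku_k'$. That matrix has norm $(1-d\beta_K/p)_+$. ∎

## S.6 Proof of Proposition 1

Let $\Sigma^c$ and $S^c$ be the population and sample correlation matrices. With probability tending to one, $\delta:=\|S^c-\Sigma^c\|_{\max}\le c\omega$. Put $n(P)=\sum_{i\ne j}|P_{ij}|$. The rescaled estimator $\widehat P=\operatorname{diag}(S)^{1/2}\widehat\Theta\operatorname{diag}(S)^{1/2}$ minimizes
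$$\operatorname{tr}(S^cP)-\log\det P+\lambda n(P).$$
The off-diagonal entries of $P_0=(\Sigma^c)^{-1}$ lie in $[-8/p,-1/(2p)]$.

Let $v_i=2/\sqrt5$ where $b_i=1$, and $v_i=-1/\sqrt2$ where $b_i=2$. Then $v$ is orthogonal to the standardized loadings $b_i/\sqrt{1+b_i^2}$, so $v'\Sigma^cv\le p$. Also $\iota'v=\alpha p$ for an absolute constant $\alpha>0$. Put $P_1=P_0+vv'/(2p)$, whose off-diagonal entries are still nonpositive.

For every symmetric $P$ we have $n(P)\ge\operatorname{tr}P-\iota'P\iota$, with equality at $P_0$ and $P_1$. Hence
$$n(P_1)\le n(P_0)-\frac{\alpha^2p}2+\frac12,\qquad n(\widehat P)\ge n(P_0)-2p\|\widehat P-P_0\|.$$

The function $\operatorname{tr}(\Sigma^cP)-\log\det P$ is minimized at $P_0$, and at $P_1$ it exceeds the minimum by at most $1/2$. Since $S^c-\Sigma^c$ has zero diagonal, optimality of $\widehat P$ gives
$$(\lambda-\delta)\,n(\widehat P)\le(\lambda+\delta)\,n(P_1)+\tfrac12.$$
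We have $n(P_0)\le8p$ and $\lambda\ge c_1\omega$. For $c_1$ and $p$ large, it follows that $n(\widehat P)\le n(P_0)-\alpha^2p/4$. Therefore $\|\widehat P-P_0\|\ge\alpha^2/8$.

The sample variances converge uniformly to 2 or 5, so $\|\widehat P-P_0\|\le6\|\widehat\Theta-\Theta\|+o_P(1)$, uniformly in $\lambda$. ∎

## S.7 Proof of Theorem 3

In addition to the event of Theorem 2, Bernstein's inequality gives, with probability at least $1-c/p$,
$$\|\widehat G-G\|\lesssim\sqrt p/d,\qquad \|\Xi'w\|\lesssim\|w\|/d.$$
Put $\nu=\sqrt p\,\|a\|$. Since $w'\Sigma w=a'G'\Theta Ga=w'Ga$, both $\|w\|$ and $\sqrt{w'\Sigma w}$ lie within a factor $\kappa^c$ of $\nu$.

Corollary 1 gives $\|\widehat\Theta-\Theta\|\lesssim\epsilon$. Hence
$$\|\widehat G'\widehat\Theta\widehat G-G'\Theta G\|\lesssim\epsilon p,\qquad \|\widehat a-a\|\lesssim\epsilon\|a\|,\qquad \|\widehat w-w\|\lesssim\epsilon\nu.$$
As $\widehat w'\widehat\Sigma\widehat w=\widehat a'\widehat G'\widehat\Theta\widehat G\widehat a$, the first two claims follow.

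It remains to bound the factor exposures. The identity $B'\Theta=(I+B'\Theta_\varepsilon B)^{-1}B'\Theta_\varepsilon$ gives
$$\|B'w\|\lesssim\beta_K^{-1/2}\nu\le\epsilon\nu.$$
By Lemma 3, $\widetilde\beta_K\ge2\beta_K/3\ge2p/d$, so Lemma 2(d) applies to $\widetilde B$. By (S.14),
$$\widehat\Theta=\Theta_1+\Theta_1^{1/2}\Delta_2\Theta_1^{1/2},\qquad\|\Delta_2\|\lesssim\epsilon.$$
Also $\Theta_1=\Theta_0(I+Q\Theta_0)\preceq(1+2\|Q\|)\Theta_0$. Therefore
$$\|\widetilde B'\widehat\Theta\|\lesssim\|\widetilde B'\Theta_0\|+\epsilon\|\widetilde B'\Theta_0^{1/2}\|\lesssim\epsilon+\zeta.$$

Since $B=\widetilde BS_f^{-1/2}-\Xi S_f^{-1}$ and $\|\Xi\|\lesssim\sqrt p/d$,
$$\|B'\widehat w\|\lesssim\|\widetilde B'\widehat\Theta\|\,\nu+\|\Xi'w\|+\|\Xi\|\,\|\widehat w-w\|\lesssim\Big(\zeta+\frac{\epsilon\sqrt p}{d}\Big)\nu\lesssim\eta\nu,$$
where we used $d\le\sqrt p$. Thus
$$(\widehat w-w)'\Sigma(\widehat w-w)\le\|B'(\widehat w-w)\|^2+\kappa\|\widehat w-w\|^2\lesssim\eta^2\,w'\Sigma w.$$

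For GMV, $\Sigma w$ is proportional to $\iota$ and $\iota'(\widehat w-w)=0$. The left side of the last display therefore equals $\widehat w'\Sigma\widehat w-w'\Sigma w$.

For MRC, $\Sigma w$ is a positive multiple of $m$. So $\mathrm{SR}(\widehat w)/\mathrm{SR}(w)$ is the cosine of the angle between $\widehat w$ and $w$ in the inner product defined by $\Sigma$. This cosine is at least $1-2(\widehat w-w)'\Sigma(\widehat w-w)/(w'\Sigma w)$, which completes the proof. ∎
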